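# Unique continuation for stochastic heat equations on the whole Euclidean space when the noise is not observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one sample of the solution of $\mathrm d\varphi-\Delta\varphi\,\mathrm dt=a\varphi\,\mathrm dt+b\varphi\,\mathrm dW$ on $\mathbb R^N$, seen at one time on an open set, determines the solution when neither the initial datum nor the Brownian path is known. The coefficients are known and deterministic, $a$ is smooth and bounded, and $b=b(x)$ is Lipschitz with compact support. The open set meets each unbounded component of $\mathbb R^N\setminus\operatorname{supp}b$. Suppose that $b$ vanishes to finite order along two smooth pieces of the outer boundary of its support, with different orders or different leading coefficients. We prove that the snapshot then almost surely determines every nonzero datum and the entire path. This fails for exterior observations when $a$ and $b$ are radial and $b$ is smooth in a ball and vanishes to first order on its boundary. For $N\ge2$, $a=0$ and $b$ the torsion function of a smooth bounded domain with connected exterior, exterior recovery is possible exactly when the domain is not a ball. Recovery from equidistributed sets also holds for a generic Schwartz function $b$.

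## 1. Introduction

Unique continuation allows one to identify a solution from a part of it. For a linear deterministic equation, it suffices to study solutions that vanish on the observed set, because the difference of two solutions is again a solution. For a stochastic equation, this reduction applies only to two solutions driven by the same sample of the noise. An observer who measures the state usually does not see that sample. This leads to the following question: *does one snapshot determine the solution when the noise is unknown too?*

For a given noise, the theory is well developed. In [22], unique continuation from a cylinder was proved for stochastic parabolic equations. In [18], the observation was reduced to one time, with a quantitative estimate in bounded convex domains. In [15], Liu, Yang, Zeng and Zhang proved a one-time interpolation inequality on $\mathbb R^N$ from equidistributed sets; their equation and their observation are the starting point of this paper. More recently, one-time estimates from measurable sets were obtained in [16, 17] for backward stochastic equations with analytic coefficients on the torus. These results do not compare solutions driven by different paths.

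Unknown paths have been recovered from other kinds of data. In [14], the signature of a Brownian motion was shown to determine its path. In [4], the driver of a rough differential equation was reconstructed from observations of the flow over time. Among deterministic problems with passive measurements, [9] recovers an initial datum and a coefficient from a time trace in one dimension, and [3] recovers the time factor of an additive source, with unknown initial value, from data at all positive times. We know of no result that recovers the noise of a stochastic heat equation from one time.

Our main result, Theorem 2.1, does so for deterministic coefficients, with $a$ smooth and bounded and $b=b(x)$ compactly supported. It requires that $b$ leave zero in two different ways, each of finite order, on the outer boundary of its support. If $N\ge2$, the observation may be made on an arbitrarily small ball far from that support. Theorem 2.2 shows that the asymmetry cannot simply be dropped. The results are qualitative, and our coefficients are less general than the adapted ones in [15].

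The proof starts from the backward uniqueness theorem of Escauriaza, Seregin and Šverák [8], which is where the whole space is used. It shows that two solutions with the same snapshot agree in the exterior of $\operatorname{supp}b$ at all earlier times. Their difference is thus produced by a non-radiating source. In scattering theory, such sources are often excluded by a corner [5]. Here the boundary is smooth, and the roughness of the path takes the place of the corner.

More precisely, we show that the difference $h$ of the two paths is differentiable near almost any time, in the topological sense, and we compute the leading irregular part of $\dot h$. It is proportional to $\dot h$ itself and to the leading coefficient of $b$ at the boundary point used in the computation. Two boundary points give incompatible answers unless $\dot h=0$. The principle that roughness identifies the coefficient in front of a path is borrowed from [10, 12].

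Section 2 states the results and Section 3 collects the tools. Sections 4–6 contain the proofs. Section 7 discusses filtering and bounded domains, and the Appendix proves a Schauder estimate.

## 2. Problem formulation and main results

Let $N\ge1$ and $T>0$, and let $W$ be a one-dimensional Brownian motion on a filtered probability space. We consider real solutions of

$$
\mathrm d\varphi-\Delta\varphi\,\mathrm dt=a\varphi\,\mathrm dt+b\varphi\,\mathrm dW(t)\quad\text{in }\mathbb R^N\times(0,T),\qquad \varphi(0)=\varphi_0, \tag{2.1}
$$

where $\varphi_0\in L^2_{\mathcal F_0}(\Omega;L^2(\mathbb R^N))$. The coefficients $a\in C^\infty(\mathbb R^{N+1})\cap L^\infty(\mathbb R^{N+1})$ and $b\in W^{1,\infty}(\mathbb R^N)$ are deterministic. Put $c=a-b^2/2$.

We use the classical Doss–Sussmann transformation [21] to define solutions path by path. For $\varphi_0\in L^2(\mathbb R^N)$ and $p\in C[0,T]$ with $p(0)=0$, let $v\in C([0,T];L^2)\cap L^2(0,T;H^1)$ solve

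$$
v_t=\operatorname{div}(\nabla v+pv\nabla b)+p\nabla b\cdot(\nabla v+pv\nabla b)+cv,\qquad v(0)=\varphi_0, \tag{2.2}
$$

and set $S(\varphi_0,p)=e^{pb}v$. Itô's formula for $(\varphi,e^{-Wb}\zeta)_{L^2}$, with $\zeta\in H^1$, shows that $\varphi=S(\varphi_0,W)$ almost surely. The equation satisfied by $e^{pb}v$ is unchanged when a constant is added to $p$.

Define

$$
\mathcal P=\{p\in C^{3/8}[0,T]:p(0)=0\},\qquad
\mathcal R=\{p\in\mathcal P:\ p\notin C^{5/8}(I)\text{ for every open interval }I\subset(0,T)\}.
$$

These are Borel subsets of $C[0,T]$, and $W\in\mathcal R$ almost surely.

Except in Corollary 2.4, we assume that $b\not\equiv0$ has compact support. Let $G$ be the union of the unbounded components of $\mathbb R^N\setminus\operatorname{supp}b$, and let $\omega$ be an open set that meets each of them. There is one such component if $N\ge2$, and there are two if $N=1$. Every equidistributed set in the sense of [15] is admissible.

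A point $y\in\partial G$ is an *edge point of order* $k\in\{1,2,\dots\}$ if, near $y$,

$$
G=\{r<0\},\qquad b=\beta\,r_+^k,\qquad \beta\in C^\infty,\quad \beta(y)\ne0,
$$

where $r$ is the signed distance to a smooth hypersurface $\Sigma$ through $y$. The *type* of $y$ is the pair $(k,\beta(y))$.

**Theorem 2.1.** *Assume that $b$ has two edge points of different types. Let $\varphi_0,\tilde\varphi_0\in L^2(\mathbb R^N)$ with $\varphi_0\neq0$, and let $p\in\mathcal R$ and $\tilde p\in\mathcal P$. If*

$$
S(\varphi_0,p)(T)=S(\tilde\varphi_0,\tilde p)(T)\quad\text{in }\omega,
$$

*then $\varphi_0=\tilde\varphi_0$ and $p=\tilde p$. Consequently, there is a Borel map $\Psi:L^2(\omega)\to L^2(\mathbb R^N)\times C[0,T]$ such that every solution of (2.1) satisfies*

$$
\Psi\big(\varphi(T)|_\omega\big)=\big(\varphi_0,\,W|_{[0,T]}\big)\quad\text{a.s. on }\{\varphi_0\ne0\}. \tag{2.3}
$$

Examples are a tent function with unequal slopes on $\mathbb R$, and $b=(1-\sum_i x_i^2/\alpha_i^2)_+$ when the numbers $\alpha_i>0$ are not all equal.

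The next theorem shows that recovery can fail under symmetry, and that knowledge of a positive regular datum restores it.

**Theorem 2.2.** *(i) Let $D$ be a ball centered at the origin. Assume that $a$ and $b$ are radial in $x$, that $b|_{\overline D}$ is smooth with nonzero gradient on $\partial D$, and that $b=0$ outside $D$. Then there are two distinct positive deterministic data for which the laws of $\varphi(T)|_G$ are not mutually singular. No Borel function of $\varphi(T)|_G$ returns the datum almost surely for both data, and none returns $W$ almost surely for both.*

*(ii) Assume only that $b$ has an edge point of order one. If $\varphi_0\in L^2\cap C^2(\mathbb R^N)$ is strictly positive, then $p\mapsto S(\varphi_0,p)(T)|_\omega$ is injective on $\mathcal P$.*

We record two consequences.

**Corollary 2.3.** *Let $N\ge2$ and $a=0$. Let $D$ be a smooth bounded domain with $\mathbb R^N\setminus\overline D$ connected, and let $\omega\subset\mathbb R^N\setminus\overline D$ be nonempty and open. Let $b$ be the solution of $-\Delta b=1$ in $D$, $b=0$ on $\partial D$, extended by zero. Then a Borel map satisfying (2.3) exists if and only if $D$ is not a ball.*

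**Corollary 2.4.** *Let $\omega$ be an open set meeting every component of $\{|x|>R\}$ for every $R>0$, for instance an equidistributed set. Then a Borel map satisfying (2.3) exists for every $b$ in a dense $G_\delta$ subset of the real Schwartz space $\mathcal S(\mathbb R^N)$.*

## 3. Preliminary lemmas

Write $L=\partial_t-\Delta$. Paths are extended by constants outside $[0,T]$, and $\dot p$ denotes the distributional derivative.

Given a base point $(y,t_0)$, put $d=|x-y|+|t-t_0|^{1/2}$. Following Calderón and Zygmund [6], we write $f\in\mathcal T^s$ if $f=P+O(d^s)$ near the base point for some polynomial $P(x,t)$. This class is an algebra containing the smooth functions.

The base point will range over a small neighborhood of a fixed point, in $\mathbb R^{N+1}$ or in $\Sigma\times\mathbb R$. All estimates, including the degrees and coefficient bounds of the polynomials, are uniform in the base point. Neighborhoods may be shrunk finitely many times.

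The first lemma is a standard type of Schauder estimate. Its proof is in the Appendix.

**Lemma 3.1.** *Let $Lf=F$ near the base point, where $f$ is uniformly bounded if it depends on that point. Let $s>0$ be a non-integer.*

*(i) If $F\in\mathcal T^s$, then $f\in\mathcal T^{s+2}$ and $\nabla f\in\mathcal T^{s+1}$. If $F\in L^q$ for all $q<\infty$, then $\nabla f\in\mathcal T^{3/4}$.*

*(ii) Let $F=m(x)\dot h(t)$ with $h\in C^{\lambda/2}$ and $0<\lambda<2$. Suppose that the mean of $|m|$ over each small ball $B_\delta(x)$ is at most $C\delta^{-\theta}(\delta+|x-y|)^j$, where $0\le\theta<\lambda$, $j\ge0$ and $s=j+\lambda-\theta$. Then $f\in\mathcal T^s$.*

*In each case, $Lf=F$ has a continuous local solution.*

**Lemma 3.2.** *Let $p\in\mathcal P$ and $u=S(\varphi_0,p)$. For $t>0$ the following hold.*

*(i) The function $u$ is continuous. It is positive if $\varphi_0\ge0$ and $\varphi_0\ne0$.*

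*(ii) On $\{u\neq0\}$, the function $\ell=\log|u|$ has a continuous spatial gradient and satisfies*

$$
L\ell=|\nabla\ell|^2+c+b\dot p. \tag{3.1}
$$

*(iii) If $e^{\ell^+}$ is a positive solution with the same path, then $f=ue^{-\ell^+}$ belongs to $W^{2,1}_{q,\mathrm{loc}}$ for all $q<\infty$, and*

$$
Lf=2\nabla\ell^+\cdot\nabla f. \tag{3.2}
$$

*Proof.* Equation (2.2) has bounded coefficients. Hence (i) follows from the De Giorgi–Nash theorem, the maximum principle and the Harnack inequality [2, 13].

Interior estimates for $L$ improve $\nabla v\in L^q_{\rm loc}$ to $\nabla v\in L^{q'}_{\rm loc}$ for finite $q'$ with $1/q'>1/q-1/(N+2)$. Thus $\nabla v$ belongs to every $L^q_{\rm loc}$, $q<\infty$. The chain rule for $\ell=\log|v|+pb$ gives (3.1).

Split $\ell=Z+R$ locally, with $LZ=b\dot p$ and $LR=|\nabla\ell|^2+c$. Apply Lemma 3.1(ii) to $\nabla Z$, with $\lambda=3/4$ and $j=\theta=0$, and Lemma 3.1(i) to $R$. This gives $\nabla\ell\in\mathcal T^{3/4}$ at all points, locally uniformly, and proves (ii).

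For (iii), by linearity we may assume $u>0$. Then $L(\ell-\ell^+)=|\nabla\ell|^2-|\nabla\ell^+|^2$ is locally bounded, and the claims follow from $f=e^{\ell-\ell^+}$. ∎

We shall use two deterministic theorems. In both, $w\in W^{2,1}_q$ on bounded subsets of the indicated cylinder for all $q<\infty$, and $|Lw|\le M(|w|+|\nabla w|)$ there.

- **(A)** [7, Theorem 2]. On $O\times(t_0,t_1]$ with $O$ open and connected, if $w(\cdot,t_1)$ vanishes on a nonempty open subset of $O$, then it vanishes on $O$. Local versions of the hypotheses suffice.
- **(B)** [8, Theorem 5.1]. On $H\times(t_0,t_1]$ with $H$ a half-space, if $w$ is bounded and $w(\cdot,t_1)=0$, then $w\equiv0$. No lateral boundary condition is required.

**Lemma 3.3.** *Let $u=S(\varphi_0,p)$ and $\tilde u=S(\tilde\varphi_0,\tilde p)$ with $p,\tilde p\in\mathcal P$, and let $t_1\in(0,T]$.*

*(i) If $u(t_1)=\tilde u(t_1)$ in $\omega$, then $u=\tilde u$ in $G\times(0,t_1]$.*

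*(ii) If $u(t_1)$ vanishes on some nonempty open set, then $\varphi_0=0$.*

*Proof.* (i) In $G$, the difference $w=u-\tilde u$ solves $Lw=aw$. By (A), $w(t_1)=0$ in $G$. Each component of $G$ contains a half-space $H$ at distance at least one from $\operatorname{supp}b$. Interior estimates and the $L^2$ bound show that $w$ is bounded on $H\times[\delta,t_1]$ for each $\delta>0$. By (B), $w=0$ there. Now apply (A) at each time.

(ii) By (A) and (3.2), $u(t_1)\equiv0$. By (i) with $\tilde u=0$, we have $u=0$ in $G\times(0,t_1]$. By (A) and (3.2) again, $u(t)\equiv0$ for $0<t\le t_1$. Let $t\to0$. ∎

## 4. Proof of Theorem 2.1

Fix an edge point $y_*$ of order $k$ and a time $t_*\in(0,T)$. In this section, base points $(y,t_0)$ lie in $\Sigma\times\mathbb R$, near $(y_*,t_*)$.

Let $\nu=\nabla r$. In the coordinates $x=y+r\nu(y)$, write $\mathrm dx=J\,\mathrm dr\,\mathrm dy$. Then $J=1+O(r)$ and $\partial_r\log J=\Delta r$. Choose a nonzero $\eta\in C_c^\infty(\Sigma)$, with $\eta\ge0$ and support close to $y_*$, and put $g=J^{-1/2}\eta$. This function satisfies

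$$
2\partial_rg+g\Delta r=0. \tag{4.1}
$$

If $N=1$, then $\Sigma$ is a point, $J=\eta=1$, and integration over $\Sigma$ means evaluation.

We shall repeatedly use the implication

$$
f\in\mathcal T^s\ \text{ and }\ f=0\text{ on }\{r<0\}\quad\Longrightarrow\quad f=O(d^s). \tag{4.2}
$$

Indeed, parabolic rescaling shows successively that each homogeneous part of $P$ of degree less than $s$ vanishes on $\{(x-y)\cdot\nu(y)<0\}$, and hence identically.

We next introduce test functions that detect irregularity in time. Fix a nonzero $\vartheta\in C_c^\infty(1,2)$ with $\vartheta\ge0$, and write $z=e^{i\pi/4}\sqrt\xi$. Let $\kappa(z,r)$ be, on each half-line in $r$, a finite linear combination of terms $z^jr^ne^{-z|r|}$ with integers $j$ and $n\geq0$. For small $\varepsilon>0$, set

$$
\langle f,\kappa\rangle=\iint f(\varepsilon r,t_0+\varepsilon^2t)\int\vartheta(\xi)e^{-i\xi t}\kappa(z,r)\,\mathrm d\xi\,\mathrm dr\,\mathrm dt,
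$$

$$
[h]_j=\int h(t_0+\varepsilon^2t)\int\vartheta(\xi)e^{-i\xi t}z^j\,\mathrm d\xi\,\mathrm dt .
$$

Functions of $(x,t)$ are restricted here to the normal line through $y$. Locally defined functions are first multiplied by a fixed cutoff equal to one near $r=0$, $t=t_*$. The inner integrals decay rapidly, so changing or differentiating the cutoff costs $O(\varepsilon^\infty)$.

Throughout, $\Pi$ denotes a polynomial in $t$ whose coefficients are bounded functions of $r$. It may change from line to line. Since all time moments of the test functions vanish,

$$
f=\Pi+O(d^s)\quad\Longrightarrow\quad\langle f,\kappa\rangle=O(\varepsilon^s). \tag{4.3}
$$

We also use the Littlewood–Paley characterization of Hölder spaces. For real continuous $h$, any fixed $j$, and $\lambda>0$ with $\lambda/2\notin\mathbb N$,

$$
h\in C^{\lambda/2}\text{ near }t_*\quad\Longleftrightarrow\quad[h]_j=O(\varepsilon^\lambda)\text{ uniformly for }t_0\text{ near }t_*. \tag{4.4}
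$$

Positive frequencies suffice because $h$ is real.

Finally, for $p\in\mathcal P$, let $Y_p(r,t)$ be a continuous solution near $(0,t_*)$ of

$$
(\partial_t-\partial_r^2)Y_p=kr_+^{k-1}\dot p,
$$

where $r_+^0=\mathbf 1_{\{r>0\}}$.

**Lemma 4.1.** *(i) Let $f$, $\nabla f$ and $F$ be continuous, with $f=0$ on $\Sigma$ and $Lf=b\dot h+F$ near $(y_*,t_*)$. If $h\in C^{\lambda/2}$, then*

$$
k!\Big(\int_\Sigma\beta\eta\Big)\varepsilon^{k-2}[h]_{1-k}+\int_\Sigma\big\langle\eta J^{1/2}F+Jf\Delta g,\ e^{-z|r|}\big\rangle\,\mathrm dy=O(\varepsilon^{k-1+\lambda}). \tag{4.5}
$$

*(ii) There are constants $\gamma,\gamma'>0$, depending only on $k$, such that, up to $O(\varepsilon^\infty)$,*

$$
\langle Y_p,e^{-z|r|}\rangle=\gamma\,\varepsilon^{k-1}[p]_{-k},\qquad
\langle Y_p,r_+^{k+1}e^{-zr}\rangle=\gamma'\varepsilon^{k-1}[p]_{-2k-1}. \tag{4.6}
$$

*Proof.* (i) Let $\psi(r,t)$ be the rescaled test function associated with $e^{-z|r|}$. Since $z^2=i\xi$ and $(z^2-\partial_r^2)e^{-z|r|}=2z\delta_0$, the distribution $(\partial_t+\partial_r^2)\psi$ is a measure on $\{r=0\}$. By (4.1),

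$$
(\partial_t+\Delta)(g\psi)=g(\partial_t+\partial_r^2)\psi+\psi\Delta g .
$$

Test the equation with $g\psi$. The measure contributes nothing, because $f=0$ on $\Sigma$. Therefore

$$
\int_\Sigma\big\langle\eta J^{1/2}(b\dot h+F)+Jf\Delta g,\ e^{-z|r|}\big\rangle\,\mathrm dy=O(\varepsilon^\infty).
$$

Now $J^{1/2}b=\beta(y)r_+^k+O(r_+^{k+1})$, with a time-independent remainder. Integration by parts in time and (4.3) give

$$
\langle J^{1/2}b\dot h,e^{-z|r|}\rangle
=\varepsilon^{-2}\langle J^{1/2}bh,z^2e^{-z|r|}\rangle+O(\varepsilon^\infty)
=k!\,\beta(y)\varepsilon^{k-2}[h]_{1-k}+O(\varepsilon^{k-1+\lambda}).
$$

(ii) For either profile $\kappa$, let $\kappa^\sharp=(2z)^{-1}e^{-z|\cdot|}*\kappa$, so that $(z^2-\partial_r^2)\kappa^\sharp=\kappa$. Test the equation of $Y_p$ with the profile $\kappa^\sharp$. We obtain $\varepsilon^{k-1}$ times the integral defining $[p]_j$, with $z^j$ replaced by

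$$
z^2\int_0^\infty kr^{k-1}\kappa^\sharp(z,r)\,\mathrm dr .
$$

This function is holomorphic for $\operatorname{Re}z>0$. For $z>0$ it is positive and homogeneous, of degree $-k$ for the first profile and $-2k-1$ for the second. It is therefore a positive multiple of that power of $z$. ∎

The following lemma identifies the first irregular term in the logarithmic gradient of a solution.

**Lemma 4.2.** *Let $p\in\mathcal P$, $u=S(\varphi_0,p)$ and $u(y_*,t_*)\ne0$. Then $\ell=\log|u|$ satisfies $\nabla\ell\in\mathcal T^{k-1/4}$. On the normal line through $y$,*

$$
\partial_r\ell=\beta(y)Y_p+\Pi+O(d^{k+1/4}). \tag{4.7}
$$

*Proof.* Split $\ell=Z+R$ as in Lemma 3.2. Since $|\nabla b|\le C|x-y|^{k-1}$, Lemma 3.1(ii) gives $\nabla Z\in\mathcal T^{k-1/4}$. Also $c\in\mathcal T^k$ and $\nabla R\in\mathcal T^{3/4}$.

Suppose $\nabla R\in\mathcal T^s$ for a non-integer $s\le k-1/4$. Then $|\nabla\ell|^2+c\in\mathcal T^s$, so $\nabla R\in\mathcal T^{s+1}$. Iteration yields $\nabla R\in\mathcal T^{k+3/4}$, which proves the first claim.

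Put $r_0=(x-y)\cdot\nu(y)$, so that $r-r_0=O(|x-y|^2)$. We have

$$
L\big(\nabla Z-\beta(y)\nu(y)Y_p(r_0,t)\big)=m\dot p,\qquad m=\nabla b-k\beta(y)\nu(y)(r_0)_+^{k-1}.
$$

If $k\ge2$, then $|m|\le C|x-y|^k$. If $k=1$, then

$$
|m|\le C|x-y|+C\,\mathbf 1_{\{|r_0|\le C|x-y|^2\}}.
$$

The mean of this indicator over $B_\delta(x)$ is at most $C\min\{1,(\delta+|x-y|)^2/\delta\}$. In both cases, the mean of $|m|$ is thus at most $C\delta^{-1/2}(\delta+|x-y|)^k$.

Lemma 3.1(ii), with $\lambda=3/4$, $\theta=1/2$ and $j=k$, shows that $\nabla Z-\beta(y)\nu(y)Y_p(r_0,t)\in\mathcal T^{k+1/4}$. This proves (4.7). ∎

To handle data that change sign, we need to know that solutions do not vanish along the edge.

**Lemma 4.3.** *If $p\in\mathcal R$ and $\varphi_0\ne0$, then $u=S(\varphi_0,p)$ does not vanish on any neighborhood of $(y_*,t_*)$ in $\Sigma\times(0,T)$.*

*Proof.* Suppose that it does. Take $f$ as in (3.2) and put $V=2\nabla\ell^+$. By Lemma 4.2, $V=P+O(d^{k-1/4})$ for a polynomial $P$. Iterating Lemma 3.1(i) in (3.2) gives $\nabla f\in\mathcal T^{k+3/4}$ and $f\in\mathcal T^{k+7/4}$.

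At the base point, $\nabla f=\mu\nu$, where $\mu=\partial_rf(y,t_0)$. Hence, on the normal line,

$$
J^{1/2}V\cdot\nabla f=\Pi+\mu\,(V-P)\cdot\nu+O(d^{k+3/4})=\Pi+2\mu\beta(y)Y_p+O(d^{k+1/4}).
$$

Apply (4.5) with $h=0$, and then (4.3) and (4.6). The result is

$$
\Big(\int_\Sigma\mu\beta\eta\,\mathrm dy\Big)[p]_{-k}=O(\varepsilon^{5/4}).
$$

If $\partial_rf(y_*,t_*)\ne0$ and the support of $\eta$ is small, the integral stays away from zero. Then (4.4) gives $p\in C^{5/8}$ near $t_*$, contrary to $p\in\mathcal R$.

The same argument applies at nearby points, so $f=\nabla f=0$ on $\Sigma$ near $(y_*,t_*)$. Consequently $f\mathbf 1_{\{r<0\}}$ is a local $W^{2,1}_q$ solution of (3.2), and it vanishes by (A). Lemma 3.3(ii) gives $\varphi_0=0$, a contradiction. ∎

We come to the central computation. Put

$$
\beta_\eta=\int_\Sigma\beta^2\eta\Big/\int_\Sigma\beta\eta .
$$

This number lies between the extreme values of $\beta$ on $\operatorname{supp}\eta$.

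**Lemma 4.4.** *Let $p,\tilde p\in\mathcal P$. Suppose that $u=S(\varphi_0,p)$ and $\tilde u=S(\tilde\varphi_0,\tilde p)$ agree in $G\times(0,T)$, and that $u(y_*,t_*)\ne0$. Then $h=\tilde p-p$ belongs to $C^{(k+11/4)/2}$ near $t_*$, and*

$$
[h]_{1-k}=\Gamma_k\,\beta_\eta\,\dot h(t_0)\,\varepsilon^{k+2}\,[p]_{-2k-1}+O(\varepsilon^{k+13/4}), \tag{4.8}
$$

*where $\Gamma_k=2\gamma'/(k+1)!>0$.*

*Proof.* Let $\ell=\log|u|$ and $\tilde\ell=\log|\tilde u|$ near $(y_*,t_*)$. Set $\rho=\tilde\ell-\ell$ and $V=\nabla(\ell+\tilde\ell)$. By (3.1),

$$
L\rho=b\dot h+F,\qquad F=V\cdot\nabla\rho,\qquad \rho=0\ \text{ on }\{r\le0\}. \tag{4.9}
$$

By Lemma 4.2, $V=P+O(d^{k-1/4})$ for a polynomial $P$.

We let $\lambda$ run through $3/4,\,7/4,\,11/4,\dots$ Equations (4.3)–(4.5) give the following rule:

$$
h\in C^{\lambda/2},\quad F=\Pi+O(d^{k-1+\lambda}),\quad\rho=\Pi+O(d^{k-1+\lambda})\quad\Longrightarrow\quad h\in C^{(\lambda+1)/2}. \tag{4.10}
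$$

**Step 1.** We show that $h\in C^{11/8}$. By Lemma 4.2 and (4.2), $\nabla\rho=O(d^{k-1/4})$. The same bound holds for $F$ and, by integration in $r$, for $\rho$. Rule (4.10) with $\lambda=3/4$ gives $h\in C^{7/8}$.

Now split $\rho$ according to the two sources in (4.9). Apply Lemma 3.1(ii) to the gradient of the first part, with $\lambda=7/4$, $j=k-1$ and $\theta=0$. Apply Lemma 3.1(i) to the second part. This gives $\nabla\rho\in\mathcal T^{k+3/4}$, and so $\nabla\rho=O(d^{k+3/4})$ by (4.2). Rule (4.10) gives $h\in C^{11/8}$.

**Step 2.** Suppose that $h\in C^{\lambda/2}$ with $11/4\le\lambda\le k+11/4$. We approximate $\rho$ by a polynomial in time. Write $\dot h=Q+O(d^{\lambda-2})$, where $Q(t)$ is the Taylor polynomial at $t_0$.

For a smooth function $\rho_j$ on $\Sigma\times\mathbb R$,

$$
(L-P\cdot\nabla)(r^j\rho_j)=-j(j-1)r^{j-2}\rho_j+O(r^{j-1}).
$$

Matching successive powers of $r$, we obtain a function $\rho^*=\sum_{j=k+2}^{2k+3}r_+^j\rho_j$ with

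$$
(L-P\cdot\nabla)\rho^*=bQ+O(r_+^{2k+2}),\qquad \rho_{k+2}=-\frac{\beta Q}{(k+1)(k+2)} .
$$

Each $\rho_j$ is smooth on $\Sigma$ and polynomial in $t$, because $P$ and $Q$ are polynomials and the geometry does not depend on time. Moreover, $\nabla\rho^*=O(r_+^{k+1})$.

The difference $\sigma=\rho-\rho^*$ vanishes for $r<0$ and satisfies

$$
L\sigma=V\cdot\nabla\sigma+b(\dot h-Q)+(V-P)\cdot\nabla\rho^*+O(d^{2k+2})=V\cdot\nabla\sigma+O(d^{k+\lambda-2}).
$$

Here we used $(V-P)\cdot\nabla\rho^*=O(d^{2k+3/4})$ and $k+\lambda-2\le2k+3/4$.

Initially, $\nabla\sigma=O(d^{k+3/4})$. Lemma 3.1(i) and (4.2) raise this exponent by one at a time, until $\nabla\sigma=O(d^{k+\lambda-1})$. Therefore

$$
\rho=\Pi+O(d^{k+\lambda}),\qquad F=\Pi+(V-P)\cdot\nabla\rho^*+O(d^{k+\lambda-1}). \tag{4.11}
$$

**Step 3.** If $\lambda\le k+7/4$, the middle term of $F$ in (4.11) is also $O(d^{k+\lambda-1})$, so (4.10) applies. By induction, $h\in C^{(k+11/4)/2}$.

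**Step 4.** We now use (4.11) with $\lambda=k+11/4$. On the normal line through $y$,

$$
\nabla\rho^*=-\frac{\beta(y)\dot h(t_0)}{k+1}\,r_+^{k+1}\nu+O(d^{k+2}).
$$

Since $h\in C^{7/8}$, Lemma 3.1(ii) in one dimension gives $Y_{\tilde p}-Y_p\in\mathcal T^{k+3/4}$. Applying (4.7) to both solutions, we get

$$
V\cdot\nu=2\beta(y)Y_p+\Pi+O(d^{k+1/4}).
$$

Multiplication by $J^{1/2}=1+O(r)$ changes $(V-P)\cdot\nabla\rho^*$ only by $O(d^{2k+7/4})$. Hence

$$
J^{1/2}F=\Pi-\frac{2\beta(y)^2\dot h(t_0)}{k+1}\,r_+^{k+1}Y_p+O(d^{2k+5/4}).
$$

Insert this in (4.5), and use (4.3) and (4.6). We obtain

$$
k!\Big(\int_\Sigma\beta\eta\Big)\varepsilon^{k-2}[h]_{1-k}
=\frac{2\gamma'}{k+1}\Big(\int_\Sigma\beta^2\eta\Big)\dot h(t_0)\,\varepsilon^{2k}[p]_{-2k-1}+O(\varepsilon^{2k+5/4}),
$$

which is (4.8). ∎

**Proof of Theorem 2.1.** Let $u$ and $\tilde u$ be the two solutions, and let $h=\tilde p-p$. By Lemma 3.3(i), $u=\tilde u$ in $G\times(0,T]$.

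Choose small patches $\Sigma_1,\Sigma_2$ around the two edge points, with orders $k_1\le k_2$. If $k_1=k_2$, choose them so that $\beta(\Sigma_1)$ and $\beta(\Sigma_2)$ lie in disjoint intervals. Let $E$ be the set of $t\in(0,T)$ such that $u(\cdot,t)$ vanishes identically on neither patch. By continuity and Lemma 4.3, $E$ is open and dense.

Fix $t_*\in E$, and apply Lemma 4.4 at a point of each patch where $u(\cdot,t_*)\neq0$. If $k_1=k_2$, subtract the two identities (4.8). They have the same left side and different values of $\beta_\eta$. If $k_1<k_2$, the regularity obtained from $\Sigma_2$ gives $[h]_{1-k_1}=O(\varepsilon^{k_1+15/4})$, which we insert in the identity for $\Sigma_1$. In either case,

$$
\dot h(t_0)\,[p]_{-2k_1-1}=O(\varepsilon^{5/4})\quad\text{uniformly for }t_0\text{ near }t_* .
$$

If $\dot h(t_*)\ne0$, then (4.4) gives $p\in C^{5/8}$ near $t_*$, which is impossible. Thus $h$ is constant on each component of $E$.

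On such a component, $u$ and $\tilde u$ solve the same linear equation and agree in $G$. Lemma 3.3(ii), with the time origin shifted, shows that they agree in $\mathbb R^N$. By density and continuity in $L^2$, $u(t)=\tilde u(t)$ for all $t\in[0,T]$. In particular, $\varphi_0=\tilde\varphi_0$.

It remains to exclude variation of $h$ outside $E$. For any $t\in(0,T)$, Lemma 3.3(ii) provides a point $x$ with $b(x)u(x,t)\ne0$. Near $(x,t)$, equation (3.1) for the two solutions gives $b\dot h=0$. Hence $h$ is constant on $(0,T)$, and $h=0$.

Finally, the energy estimate for (2.2) shows that $(\varphi_0,p)\mapsto S(\varphi_0,p)(T)|_\omega$ is continuous for the uniform topology on paths. It is injective on the Borel set $(L^2\setminus\{0\})\times\mathcal R$. By the Lusin–Souslin theorem, its image is Borel and its inverse is Borel. Extending the inverse by zero gives $\Psi$. ∎

## 5. Proof of Theorem 2.2

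**Proof of (i).** We perturb the solution inside $D$ and choose the change of path by a feedback that hides the perturbation from $G$.

**Step 1.** Extend $W$ by constants outside $[0,T]$. Let $u=e^\ell$ be the solution on $[-1,T+1]$ with this path and with $u(-1)=e^{-|x|^2}$. It is positive and radial, and $\varphi_0=u(0)$ is deterministic. Choose $n$ so that

$$
\Omega_n=\big\{|\nabla\ell|\le n\text{ on }\overline D\times[-\tfrac12,T+1]\big\}
$$

has positive probability, and put $A=2\nabla\ell\,\mathbf 1_{\{|\nabla\ell|\le n\}}$.

Let $X$ be the space of radial functions in $C^1(\overline D)$ that vanish on $\partial D$. Let $\beta\neq0$ be the inner normal derivative of $b$ on $\partial D$. For $\sigma\in X$, define

$$
h_\sigma=-\beta^{-1}\partial_\nu\sigma|_{\partial D}\in\mathbb R,\qquad\rho_\sigma=\sigma+h_\sigma b .
$$

Both $\rho_\sigma$ and its gradient vanish on $\partial D$.

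Fix a nonzero radial $\sigma_0\in C_c^\infty(D)$. For $\tau\in(0,1/2)$, consider the Dirichlet problem

$$
L\sigma=h_\sigma\Delta b+A\cdot\nabla\rho_\sigma+|\nabla\rho_\sigma|^2\quad\text{in }D\times(-\tau,T+1),\qquad\sigma(-\tau)=\delta\sigma_0 .
$$

The right side vanishes at $\sigma=0$. It is Lipschitz from the unit ball of $X$ into $L^\infty(D)$, with a deterministic constant. The Dirichlet heat semigroup preserves radial functions and satisfies $\|e^{t\Delta}f\|_{C^1}\le Ct^{-1/2}\|f\|_\infty$.

For small deterministic $\delta>0$, Picard iteration and the singular Gronwall inequality therefore give an adapted solution with

$$
\sup_t\|\sigma(t)\|_X\le C\delta,\qquad\|\sigma(0)-\delta\sigma_0\|_X\le C\delta\sqrt\tau .
$$

The constant $C$ does not depend on $\delta$, $\tau$ or the path. Set $h(t)=h_{\sigma(t)}$ and $\rho(t)=\rho_{\sigma(t)}$, and fix $\tau$ so small that $\rho(0)\ne0$. The function $\rho(0)$ is deterministic. The $W^{2,1}_q$ estimates give $h\in C^{3/8}$.

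**Step 2.** Extend $\rho$ by zero outside $D$. Since its Cauchy data vanish, on $\Omega_n$ we have

$$
L\rho=2\nabla\ell\cdot\nabla\rho+|\nabla\rho|^2+b\dot h\quad\text{in }\mathbb R^N\times(-\tau,T+1).
$$

Thus $\ell+\rho$ satisfies (3.1) with the path $W+h$. Reversing the chain rule, we see that $\tilde u=e^\rho u$ is a solution with this path. It agrees with $u$ in $G$, and $\tilde\varphi_0=e^{\rho(0)}\varphi_0$ differs from $\varphi_0$. Lemma 4.4, applied on $(-\tau,T+1)$, shows that $h\in C^1[0,T]$ on $\Omega_n$.

**Step 3.** Let $\alpha(t)=\lim_{j\to\infty}j\,(h(t)-h(t-1/j))$ when this limit exists and is finite, and let $\alpha(t)=0$ otherwise. This process is progressively measurable. Put

$$
\tau_m=\inf\Big\{t\ge0:\int_0^t\alpha^2\,\mathrm ds\ge m\Big\},\qquad\widetilde W(t)=W(t)+\int_0^{t\wedge\tau_m}\alpha\,\mathrm ds .
$$

By Girsanov's theorem, the law of $\widetilde W$ on $[0,T]$ is equivalent to Wiener measure. For large $m$, the event $\Omega_n\cap\{\tau_m>T\}$ has positive probability. On it, $\widetilde W=W+h-h(0)$, and so

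$$
S(\varphi_0,W)(T)=S(\tilde\varphi_0,\widetilde W)(T)\quad\text{in }G .
$$

The laws of the snapshots for the two data are therefore not mutually singular, and no Borel function can distinguish the data almost surely.

On the same event, $\widetilde W\ne W$ by Lemma 3.3(ii). A Borel function returning the path almost surely for both data would have to return both $W$ and $\widetilde W$ there. Hence no such function exists. ∎

**Proof of (ii).** Suppose that $p,\tilde p\in\mathcal P$ give the same snapshot. Extend both solutions to $t<0$ by $\varphi_0$, setting $c=-\Delta\varphi_0/\varphi_0$ there. The proof of Lemma 3.2 is local and uses only the boundedness of $c$. It shows that both logarithmic gradients are continuous up to $t=0$.

Define $h$, $\rho$ and $V$ as in Lemma 4.4, now on all of $\mathbb R^N$. By Lemma 3.3(i), $\sigma=\rho-bh$ is supported in the compact set $\mathbb R^N\setminus G$. It satisfies

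$$
\sigma_t=\Delta\rho+V\cdot\nabla\rho,\qquad\sigma(0)=0 .
$$

Multiplication by $\sigma$ gives

$$
\frac{\mathrm d}{\mathrm dt}\|\sigma\|_{L^2}^2+\|\nabla\rho\|_{L^2}^2\le C\big(h^2+\|\sigma\|_{L^2}^2\big).
$$

Let $\|\cdot\|_\Lambda$ be the $L^2$ norm in all variables, over $0<t<T$, with weight $e^{-2\Lambda t}$. For large $\Lambda$, we obtain

$$
\|\sigma\|_\Lambda+\|\nabla\sigma\|_\Lambda+\|\nabla\rho\|_\Lambda\le C\|h\|_\Lambda, \tag{5.1}
$$

with $C$ independent of $\Lambda$.

Choose a smooth cutoff $\zeta$ near the edge point with $\int_\Sigma\beta\zeta=1$. For $r>0$, set

$$
w(r,t)=\int_\Sigma(\zeta\sigma)(y+r\nu,t)\,\mathrm dy .
$$

On this side of $\Sigma$, $L\sigma=h\Delta b+V\cdot\nabla\rho$, and $\Delta b$ is bounded. Integrating the tangential derivatives by parts and using (5.1), we find that $f=w_t-w_{rr}$ satisfies $\|f\|_\Lambda\le C\|h\|_\Lambda$.

Moreover, $w(r,0)=0$ and $w(0,t)=0$. Since $\nabla\rho=0$ on $\Sigma$, we also have $w_r(0,t)=-h(t)$.

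Extend $f$ by zero for $t>T$, and continue $w$ as the solution of the Dirichlet problem on the half-line. Its Laplace transform in time satisfies

$$
\hat w_r(0,s)=\int_0^\infty e^{-\sqrt s\,r}\hat f(r,s)\,\mathrm dr .
$$

On the line $\operatorname{Re}s=\Lambda$ we have $\operatorname{Re}\sqrt s\ge\sqrt\Lambda$. The Cauchy–Schwarz inequality and Plancherel's theorem give

$$
\|h\|_\Lambda\le\Lambda^{-1/4}\|f\|_\Lambda\le C\Lambda^{-1/4}\|h\|_\Lambda .
$$

Taking $\Lambda$ large, we conclude that $h=0$. ∎

## 6. Proofs of Corollaries 2.3 and 2.4

**Proof of Corollary 2.3.** By Hopf's lemma, each point of $\partial D$ is an edge point of order one, with $\beta=|\nabla b|$. Serrin's theorem [20] states that the torsion function of a smooth bounded domain has constant normal derivative only if the domain is a ball. Hence Theorem 2.1 applies when $D$ is not a ball, and Theorem 2.2(i) applies when it is. ∎

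**Proof of Corollary 2.4.** Choose increasing sets $\mathcal K_n\subset\mathcal R$, compact in $C[0,T]$, whose union has full Wiener measure. For an orthonormal basis $(e_j)$ of $L^2$, put $\|f\|_*=\sum_j2^{-j}|(f,e_j)|$. This norm induces the weak topology on the closed ball $\mathcal B_n\subset L^2$ of radius $n$.

The quadruples $(\varphi_0,p,\tilde\varphi_0,\tilde p)\in(\mathcal B_n\times\mathcal K_n)^2$ with

$$
\|\varphi_0\|_*\ge1/n,\qquad\|\varphi_0-\tilde\varphi_0\|_*+\|p-\tilde p\|_\infty\ge1/n
$$

form a compact set $\mathcal C_n$. Let $U_n$ consist of those $b\in W^{1,\infty}$ for which every quadruple in $\mathcal C_n$ gives two different snapshots in $\omega$.

By the energy estimate for (2.2), the operator $S(\cdot,p)(T)$ on $L^2$ depends continuously in operator norm on $(b,p)\in W^{1,\infty}\times C[0,T]$. Equality of snapshots therefore passes to limits of coefficients and of quadruples. Since $\mathcal C_n$ is compact, $U_n$ is open.

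Let $b_0\in C_c^\infty(\{|x|<R\})$. For $\delta>0$ and $k\ge2$, put

$$
b=b_0+\delta e^{x_1}(R^2-|x|^2)_+^k .
$$

The points of $\{|x|=R\}$ are edge points of order $k$, and $\beta=\delta(2R)^ke^{x_1}$ is not constant there. Theorem 2.1 gives $b\in U_n$. Sufficiently fine mollifications of $b$ also belong to $U_n$.

These mollifications approximate $b_0$ in $C^{k-1}$ as $\delta\to0$, with supports in a fixed ball. Since $k$ is arbitrary and $C_c^\infty$ is dense in $\mathcal S$, the set $U_n\cap\mathcal S$ is open and dense in $\mathcal S$.

By Baire's theorem, $\bigcap_nU_n\cap\mathcal S$ is a dense $G_\delta$. For $b$ in this set, the snapshot map is injective on $(L^2\setminus\{0\})\times\bigcup_n\mathcal K_n$. The Lusin–Souslin theorem gives $\Psi$ as before. ∎

## 7. Further comments

### 7.1. Nonlinear filtering

For $a=0$, equation (2.1) is the Zakai equation for a signal $X$ with generator $\Delta$, observed through $\mathrm dW=b(X)\,\mathrm dt+\mathrm dB$, where $B$ is an independent Brownian motion. The observation path belongs to $\mathcal R$ almost surely. The conditional density of $X(T)$ is a constant multiple of $\varphi(T)$, and this constant can be absorbed into the datum.

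Under the assumptions of Theorem 2.1, the conditional density at time $T$, restricted to $\omega$, therefore determines both the square integrable prior density and the whole observation record. Criteria excluding finite-dimensional filters are classical [19]. For the present sensors, the filter discards no information about the observations.

### 7.2. The role of the whole space

The proof of Theorem 2.2(ii) uses only the boundedness of $a$. In that generality, its analogue on a circle is false.

On $\mathbb R/2\mathbb Z$, take $b=(x_0-|x|)_+$ for $|x|\le1$, with $x_0=1/\sqrt2$. Let $a=b^2/2$ and $\varphi_0=1$. For $p\in H^1$, the equation is $u_t=u_{xx}+\dot p\,bu$. On even functions the eigenfunctions are $\cos j\pi x$. We have $\int b>0$ and, because $x_0$ is a quadratic irrational,

$$
\int_0^1b(x)\cos j\pi x\,\mathrm dx=\frac{1-\cos j\pi x_0}{(j\pi)^2}\ge C^{-1}j^{-4},\qquad j\ge1 .
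$$

By [1, Corollary 1.3], these conditions and the uniform gap between the square roots of the eigenvalues allow every even state close to $1$ in $L^2$ to be steered exactly to $1$, in any positive time, by a control $\dot p\in L^2$. Apply a small nonzero control on $[0,T/2]$, and then steer back to $1$. The resulting path belongs to $\mathcal P$ and gives the same snapshot as the zero path on the entire circle.

This example concerns individual paths. It does not decide almost sure recovery on bounded domains.

### 7.3. Remaining questions

We have not classified the non-radial coefficients whose edge points all have the same type. Theorem 2.1 also does not cover a prescribed $b\in C_c^\infty$, which is flat at the boundary of its support. No stability estimate for $\Psi$ is claimed.

## 8. Appendix

**Proof of Lemma 3.1.** We use a dyadic decomposition of the heat kernel, as in [11, Section 5]. Let $D^i$ denote any derivative of parabolic order $i$, with time derivatives counted twice.

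Near the origin, the heat kernel equals $\sum_{n\ge n_0}K_n$. Here $K_n$ is smooth, is supported within parabolic distance $2^{-n}$ of the origin, and satisfies $|D^iK_n|\le C_i2^{n(N+i)}$. For large $n_0$, the functions $f_n=K_n*F$ are defined near the base point. Since $L\sum_nK_n$ differs from the Dirac mass by a smooth function, $f-\sum_nf_n$ is smooth, with uniform interior bounds.

We claim that any smooth functions $g_n$ satisfying

$$
|D^ig_n|\le C_i\,2^{n(i-\mu)}(2^{-n}+d)^j\quad\text{for all }i, \tag{8.1}
$$

with $\mu>0$, $j\ge0$ and $s'=\mu+j\notin\mathbb N$, have a continuous sum belonging to $\mathcal T^{s'}$.

The sum converges uniformly. Let $P_n$ be the Taylor polynomial of $g_n$ at the base point of parabolic degree less than $s'$. Its coefficients of degree $i$ are $O(2^{n(i-s')})$, so $\sum_nP_n$ converges. If $2^{-n}\le d$, then

$$
|g_n|+|P_n|\le C2^{-n\mu}d^j+C\sum_{i<s'}2^{n(i-s')}d^i .
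$$

If $2^{-n}>d$, Taylor's formula after parabolic rescaling gives

$$
|g_n-P_n|\le C2^{-ns'}(2^nd)^{\lceil s'\rceil}.
$$

Summation over each range of $n$ gives $O(d^{s'})$, which proves the claim.

For (i), subtract a polynomial from $f$ so that $F=O(d^s)$. Then (8.1) holds with $j=s$, where $\mu=2$ for $f_n$ and $\mu=1$ for $\nabla f_n$. If $F\in L^q$ with $q=4(N+2)$, Hölder's inequality gives (8.1) for $\nabla f_n$ with $j=0$ and $\mu=3/4$.

For (ii), the time integral of $\partial_tD^iK_n$ vanishes, so

$$
D^if_n(x,t)=\iint\partial_tD^iK_n(x-x',t-t')\,m(x')\,\big(h(t')-h(t)\big)\,\mathrm dx'\,\mathrm dt' .
$$

The assumptions on $h$ and $m$ give (8.1) with $\mu=\lambda-\theta$.

In each case, $\sum_nf_n$ plus a smooth correction is a continuous local solution. ∎
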